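# Quasi-convex Feasibility Problems: Nearly Linear Oracle Complexity for up to $n^{1/13}$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of individual constraints are needed to solve a feasibility problem with $m$ quasi-convex constraints in $\mathbb R^n$ to high accuracy. The constraints are accessed through a fixed separation oracle, and the solution set contains a ball of radius $r$ centered within distance $R$ of the origin. Cutting-plane methods use about $n\log(R/r)$ cuts and may inspect all $m$ constraints to find each one. We show that this product is not intrinsic. Up to a factor polylogarithmic in $mnR/r$, a randomized method finds a feasible point with $\min\{n+mn^{12/13},\,(m+n)n^{2/3}\}$ oracle calls. For $m\le n^{1/13}$ and $R/r\ge2\sqrt n$, this matches the lower bound for a single constraint up to that factor. We deduce corresponding bounds for consistent Hölder quasi-convex systems, without any error bound assumption, and for sums of $m\le n$ convex Lipschitz functions. The results concern oracle calls only: the methods come from a minimax argument and are not computationally efficient.

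*Keywords:* Quasi-convex feasibility problem, cutting-plane method, oracle complexity, randomized algorithm, martingale

*2010 MSC:* 65K05, 90C26, 90C60

## 1. Introduction

Let $f_1,\dots,f_m$ be continuous quasi-convex functions on $\mathbb R^n$, and put $I:=\{1,\dots,m\}$. The quasi-convex feasibility problem (QFP) asks for a point $x$ with

$$f_i(x)\le0\quad\text{for all } i\in I. \tag{1.1}$$

It covers convex feasibility and systems of ratio constraints. When the functions are expensive, the natural measure of cost is the number of times a single $f_i$ is evaluated, together with a normal to its sublevel set.

Censor and Segal [9] introduced subgradient methods for (1.1), and Hu, Li, Yu and Yip [15] analyzed them quantitatively. A central subject of [15] is the control, that is, the rule selecting the next constraint. The most violated constraint control inspects $m$ constraints per iteration. The stochastic control inspects one, but its iteration bound is $m$ times larger, and the bound for the cyclic control is larger still. Thus each of these bounds charges at least $m$ evaluations per useful step. We ask whether this factor is necessary.

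At low accuracy it can be reduced, at least for convex Lipschitz functions. Carmon et al. [7] and Asi et al. [2] showed that relative accuracy $1/\chi$ costs $m\chi^{2/3}+\chi^2$ evaluations, up to logarithms. Related bounds for sums and for structured maxima appear in [22] and [14]. All of these depend polynomially on the accuracy.

At high accuracy one uses cutting planes [16, 18, 21]. Suppose that the solution set contains a ball of radius $r$ centered within distance $R$ of the origin, and let $\rho:=R/r$. Then $O(n\log(2\rho))$ cuts suffice; see [19] for the sharp order. With $m$ constraints this gives $O(mn\log(2\rho))$ evaluations. Clarkson's sampling scheme [1, 11] also makes of order $n$ passes over the constraints. The method of Dong et al. [13] for sums costs of order $mn$ when every term depends on all variables. For $m\le n$ and, say, $\rho\ge n^2$, we know of no published bound that improves on $mn$ by a polynomial factor.

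In this paper we obtain such a bound. Let $Q(m,n,\rho)$ be the randomized complexity of finding a feasible point with a separation oracle that is fixed in advance (Definition 2.1). Theorems 3.1 and 3.2 give

$$Q(m,n,\rho)=O\Big(\min\big\{n+mn^{12/13},\ (m+n)\,n^{2/3}\big\}\cdot\log^{40}(2mn\rho)\Big). \tag{1.2}$$

The first bound is the main result. A single constraint already requires $\Omega(n)$ calls when $\rho\ge2\sqrt n$. In that range, (1.2) therefore determines the complexity for all $m\le n^{1/13}$ up to the logarithmic factor: these constraints together cost about as much as one. For larger $m$ we do not prove a matching lower bound. The saving over cutting planes is asymptotic and needs $m$ and $n$ to be large compared with the logarithmic factor. Computation between oracle calls is unrestricted.

The proof has three ingredients.

1. The minimax principle [23] allows us to cut at the mean of a posterior distribution. Bayesian reductions and entropy arguments were used for bandit problems in [5, 20]. We show that, for every prior, the expected number of cuts passing near this mean is nearly linear in $n$.
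2. The posterior means form a martingale, and each constraint accepts its own subsequence of them. After $k$ passes, the averages of these subsequences differ by order $1/k$. This alone would still require about $n$ passes.
3. Each constraint also accepts Gaussian perturbations of the means. The effect of the remaining difference on that constraint is then governed by a few directions, which can be sampled in advance. We arrange that the martingale moves little in those directions. This reduces the number of passes to about $n^{12/13}$.

Some tools are borrowed. Our metric is a monotone variant of Lewis's position [4, 17]. The determinant count in Lemma 3.1 is that of online row sampling [12]. Reweighting between nearby Gaussians is used in [8], and discarding long rounds in Algorithm 3.1 is a form of width reduction [10].

Section 2 fixes the model and collects four lemmas. Section 3 proves (1.2). Section 4 gives the applications and the lower bound, and Section 5 concludes.

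## 2. Notations and preliminary results

We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\|x\|_M:=\langle x,Mx\rangle^{1/2}$ for $M\succ0$, and $\mu(f):=\int f\,d\mu$. An affine function $\ell$ is identified with $(\nabla\ell,\ell(0))\in\mathbb R^{n+1}$. For a compact convex set $K$ with $0\in\operatorname{int}K$, the gauge and the support function are

$$\gamma_K(y):=\inf\{t>0:y\in tK\},\qquad h_K(g):=\max_{y\in K}\langle g,y\rangle .$$

**Definition 2.1.** *Let $0<r\le R$ and $\rho:=R/r$. An instance consists of an oracle and closed convex sets $C_1,\dots,C_m\subseteq\mathbb R^n$ whose intersection contains $\mathbb B(x^*,r)$ for some $\|x^*\|\le R$. The oracle is a fixed map. On input $(i,x)$ it confirms that $x\in C_i$ or, if $x\notin C_i$, returns a unit vector $g$ with $\langle g,y-x\rangle\le0$ for all $y\in C_i$.*

*We denote by $Q(m,n,\rho)$ the least $Q$ for which some randomized method, knowing $m,n,R,r$, makes at most $Q$ calls and returns a point of $\bigcap_iC_i$ with probability at least $2/3$ on every instance.*

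Throughout,

$$\Lambda:=\lceil c_0\log(2mn\rho)\rceil,$$

where $c_0$ is a sufficiently large absolute constant. Thus $\Lambda$ exceeds every absolute constant that occurs below, and $e^\Lambda$ exceeds every fixed power of $2mn\rho\Lambda$ that occurs below.

**Definition 2.2.** *An interior point $a$ of a compact convex set $C$ is $(M,\kappa)$-deep in $C$ if*

$$\gamma_{C-a}(y)\le\kappa\|y\|_M\ \text{ for all } y,\qquad \mathbb E\,\gamma_{C-a}(\zeta)\le\kappa\ \text{ for }\zeta\sim N(0,M^{-1}).$$

**Lemma 2.1.** *Let $C$ be compact and convex.*

(i) *If $\Xi\succ0$ and $N(0,\Xi)$ gives mass at least $3/4$ to $(C-a)\cap(a-C)$, then $a$ is $(\Xi^{-1},2)$-deep and $h_{C-a}(g)\ge\|g\|_\Xi$ for all $g$.*

(ii) *Being $(M,\kappa)$-deep is preserved by increasing $M$ and by convex combinations.*

(iii) *If $a$ is $(M,2)$-deep, $b\in C$ and $\theta\in[1/2,1]$, then $\theta a+(1-\theta)b$ is $(M,4)$-deep.*

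*Proof.* (i) Use coordinates in which $\Xi$ is the identity, and put $K:=(C-a)\cap(a-C)$. Then $K\supseteq\mathbb B(0,1)$, since otherwise $K$ lies in a slab of mass below $0.69$. Hence $\gamma_K$ is 1-Lipschitz, and its variance is at most 1 by the Gaussian Poincaré inequality. Its median is at most 1, so its mean is at most 2. Finally, $K\subseteq C-a$.

(ii) The first claim follows from Jensen's inequality. If $a=\sum\theta_sa_s$ is a convex combination, then $y\sum\theta_s/\gamma_{C-a_s}(y)\in C-a$. So $\gamma_{C-a}(y)$ is at most the weighted harmonic mean of the numbers $\gamma_{C-a_s}(y)$, and hence at most their weighted arithmetic mean.

(iii) We have $C-\theta a-(1-\theta)b\supseteq\frac12(C-a)$. □

**Lemma 2.2.** *Let $Y$ be a random vector with $\mathbb E\|Y\|\le\delta$ and $\|Y\|\le e^\Lambda\delta$, and put $Y_t:=\mathbb E[Y|\mathcal F_t]$. Let $(S_t)$ be a martingale in a Hilbert space with $S_0=0$ and $\|S_t-S_{t-1}\|\le\|Y_t-Y_{t-1}\|$. Then $\mathbb E\max_t\|S_t\|\le3\Lambda\delta$.*

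*Proof.* Burkholder's weak-type inequality for differentially subordinate Hilbert-valued martingales [6] states that $\mathbb P(\max_t\|S_t\|\ge\lambda)\le2\,\mathbb E\|Y\|/\lambda$. Doob's inequality bounds the same probability by $\mathbb E\|Y\|^2/\lambda^2\le e^\Lambda\delta^2/\lambda^2$. Integrate the first bound over $[\delta,e^\Lambda\delta]$ and the second over $[e^\Lambda\delta,\infty)$. □

The next lemma controls all short shifts of a Gaussian by a number of samples that has no polynomial dependence on the dimension.

**Lemma 2.3.** *Let $g:\mathbb R^n\to\mathbb B(0,4)$ be measurable, let $B\le2n$ be a positive integer, and put $N:=\Lambda^2B^2$. Let $\zeta,\zeta_1,\dots,\zeta_N$ be independent standard Gaussian vectors. With probability at least $1-e^{-2\Lambda^2}$, every $u$ with $\|u\|\le1/\Lambda$ satisfies*

$$\mathbb E_\zeta\langle g(\zeta+u),u\rangle\le\frac3N\sum_{l=1}^N|\langle g(\zeta_l),u\rangle|+\frac1B .$$

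*Proof.* Put $p(u):=\mathbb E|\langle g(\zeta),u\rangle|$, and let $\hat p$ be its empirical version. By symmetrization and contraction [3],

$$\mathbb E\sup_{\|u\|\le1}(p(u)-\hat p(u))\le8/\sqrt N .$$

By the bounded differences inequality, the supremum is at most $5/B$ with the stated probability.

The density of $\zeta+u$ is at most $e$ times that of $\zeta$ on $\{y:\langle y,u\rangle\le1\}$. The vector $\zeta+u$ leaves this set with probability at most $e^{-\Lambda^2/4}$. Hence the left-hand side is at most $e\,p(u)+4e^{-\Lambda^2/4}$, while $p(u)\le\hat p(u)+5/(\Lambda B)$. □

**Lemma 2.4.** *If $\eta_k\in[0,1]$ are adapted and $\sum_k\mathbb E[\eta_k|\mathcal F_{k-1}]\le2$, then $\mathbb P(\sum_k\eta_k>\Lambda+4)\le e^{-\Lambda}$.*

*Proof.* Since $e^s\le1+2s$ on $[0,1]$, the process $\exp\sum_{j\le k}(\eta_j-2\mathbb E[\eta_j|\mathcal F_{j-1}])$ is a supermartingale. Apply Markov's inequality. □

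## 3. Randomized cutting-plane methods for the feasibility problem

### 3.1. A Bayesian formulation

We scale so that $R=1$ and intersect every $C_i$ with $\mathbb B(0,2)$, which costs no additional calls. Put $\varepsilon:=e^{-3\Lambda}$, and fix finite $\varepsilon/100$-nets of $\mathbb B(0,7)$ and of the unit sphere.

A query $x\in\mathbb B(0,7)$ is rounded to a nearest net point $\tilde x$ before it is sent to the oracle. A returned normal is rounded to a net vector $\tilde g$ and reported as the *cut* $\ell:=\langle\tilde g,\cdot-\tilde x\rangle-\varepsilon/2$. Put $\hat C_i:=C_i+\mathbb B(0,\varepsilon/100)$. An accepted query lies in $\hat C_i$, and a rejected query $x$ yields

$$\|\nabla\ell\|=1,\qquad \ell\le0\ \text{ on }\hat C_i,\qquad|\ell(x)|\le\varepsilon. \tag{3.1}$$

The rounded answers at all net points form a *table*, and there are finitely many tables. A deterministic method that makes at most $Q$ rounded queries and outputs a net point is one of finitely many decision trees. Whether its output is feasible can be read from the table. By von Neumann's minimax theorem, it therefore suffices to treat an arbitrary **known prior** on the tables that arise from instances, and to succeed with probability $2/3$ on average over that prior.

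Fix a prior, and fix for each table one instance that produces it. Given the table, let $X$ be uniform on the ball $\mathbb B(x^*,r)$ of that instance and independent of the run.

A run consists of *steps*. Each step makes some queries, possibly at random points, retains one outcome from a finite set, and forgets everything else. We halt after at most $e^\Lambda$ steps. Let $\mathcal F_t$ be generated by the first $t$ outcomes. Let $\mu_t$ be the law of $X$ given $\mathcal F_t$, and let $c_t$ be its mean. Then $(c_t)$ is a martingale, $\|c_t\|\le1$ and $\|X\|\le2$.

Let $Z$ be the difference of two independent samples from $\mu_t$. The *width* in direction $g$ is

$$w_t(g):=\mathbb E_t|\langle g,Z\rangle| ,$$

and $W_t$ denotes the symmetric convex body with support function $w_t$. For every point $a$,

$$\mathbb E_t|\langle g,X-c_t\rangle|\le w_t(g)\le2\,\mathbb E_t|\langle g,X-a\rangle| . \tag{3.2}$$

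Since $\mu_t$ is a mixture of uniform measures on balls of radius $r$, every affine $\ell$ satisfies $\mu_t(|\ell|)\ge r\|\nabla\ell\|/(3n)$. Consequently,

$$\frac{r\|g\|}{3n}\le w_t(g)\le4\|g\|,\qquad\|\ell\|\le e^\Lambda\mu_t(|\ell|),\qquad|\ell(X)|\le3\|\ell\|. \tag{3.3}$$

**Definition 3.1.** *A nonconstant affine function $\ell$ is informative for the pair $(\mu,\mu')$ if*

$$\mathrm d_\ell(\mu,\mu'):=\sup_{f\ 1\text{-Lipschitz}}(\mu'-\mu)(f\circ\ell)\ \ge\ \frac{\mu(|\ell|)}{20}.$$

The following lemma takes the place of the usual volume argument. It does not require the posteriors to be log-concave.

**Lemma 3.1.** *Let $\nu_0,\nu_1,\dots$ be the posteriors at at most $e^\Lambda$ increasing stopping times. Let $(\ell_j)$ be adapted, with each $\ell_j$ either zero or informative for $(\nu_{j-1},\nu_j)$. Suppose that the $\ell_j$ span a space of dimension at most $d$ on every run. Then*

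$$\mathbb E\,\#\{j:\ell_j\ne0\}\le d\Lambda^{11}.$$

*Proof.* *Choice of a scale.* Normalize $\ell_j\neq0$ so that $\nu_{j-1}(|\ell_j|)+\nu_j(|\ell_j|)=1$. Since $\nu_j(|\ell_j|)\le\nu_{j-1}(|\ell_j|)+\mathrm d_{\ell_j}$, we have $\mathrm d_{\ell_j}\ge1/41$. Also $|\ell_j(X)|\le3e^\Lambda$.

Take a 1-Lipschitz $f$ with $f(0)=0$ and $(\nu_j-\nu_{j-1})(f\circ\ell_j)\ge1/42$. Split $f'$ over the range $|s|<1/200$ and the ranges $1/p\le|s|<2/p$, where $p=200\cdot2^{-k}$ and $k\ge0$. The first range contributes at most $1/100$, and at most $2\Lambda$ of the others are relevant.

Hence there are a level $p\ge e^{-\Lambda}/3$ and a 1-Lipschitz $\phi_j$, with $|\phi_j|\le1$ and $\phi_j=0$ on $[-1,1]$, such that $b_j:=p\ell_j$ satisfies

$$(\nu_j-\nu_{j-1})(\phi_j\circ b_j)\ge\frac p{150\Lambda},\qquad\nu_{j-1}(|b_j|)+\nu_j(|b_j|)=p. \tag{3.4}$$

It suffices to show that the expected number of indices of one fixed level $p$ is $O(d\Lambda^9)$.

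*Recorded functions.* Process the indices of this level in order. Let $G:=\mathrm{Id}+\sum b_lb_l^{\top}$, where the sum runs over the functions recorded so far. Record $b_j$ if $b_j^\top G^{-1}b_j>\Lambda^{-5}$. Each record multiplies $\det G$ by at least $1+\Lambda^{-5}$, while $\det G\le e^{4d\Lambda}$ by (3.3). So there are at most $8d\Lambda^6$ records.

For each recorded $b_l$ put $Y_l:=\lfloor b_l(X)+\theta_l\rfloor$, where the $\theta_l$ are independent, uniform on $[0,1)$, and never observed. Given $X=x$, the variable $Y_l$ has mean $b_l(x)$, and $|Y_l|$ has mean $|b_l(x)|$. At the time of recording, $Y_l$ is therefore nonzero with conditional probability at most $p$. It takes $O(e^\Lambda)$ values, so its conditional entropy is $O(p\Lambda)$.

*Unrecorded functions.* Suppose that $b_j$ is not recorded, and put $v:=G^{-1}b_j$ and $\alpha_l:=\langle b_l,v\rangle$. Then

$$b_j=v+\sum_l\alpha_lb_l,\qquad\|v\|^2+\sum_l\alpha_l^2\le\Lambda^{-5}.$$

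Let $P$ and $P'$ be the laws of the vector $(Y_l)$ when $X$ has law $\nu_{j-1}$ and $\nu_j$, respectively. Put $\hat b:=\sum_l\alpha_lY_l$.

For each fixed $X$, Hoeffding's inequality gives $|\hat b-b_j(X)|\le2\Lambda^{-3/2}$ except with probability $2e^{-2\Lambda^2}$. Under both laws, $|b_j(X)|\ge1/2$ has probability at most $2p$. Thus $\Phi:=\phi_j(\hat b)$ satisfies, under both laws,

$$\mathbb E|\Phi-\phi_j(b_j(X))|\le5p\Lambda^{-3/2},\qquad\mathbb E\,\Phi^2\le3p .$$

By (3.4), $(P'-P)(\Phi)\ge p/(200\Lambda)$. The Cauchy–Schwarz inequality and the bound $\sum(\sqrt{P'}-\sqrt P)^2\le\mathrm{KL}(P'\|P)$ give

$$\Big(\frac p{200\Lambda}\Big)^2\le2\big(P(\Phi^2)+P'(\Phi^2)\big)\,\mathrm{KL}(P'\|P)\le12p\,\mathrm{KL}(P'\|P).$$

*Counting.* Consider the entropy of the conditional law of all variables $Y_l$ recorded so far. It starts at zero and is nonnegative. Passing from $\nu_{j-1}$ to $\nu_j$ decreases it in expectation by $\mathbb E\,\mathrm{KL}(P'\|P)$. Each new record increases it by $O(p\Lambda)$. The total expected divergence is therefore $O(pd\Lambda^7)$. Every unrecorded index contributes $\Omega(p/\Lambda^2)$, so their expected number is $O(d\Lambda^9)$. □

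### 3.2. Trials, visits and phases

Put $M_{-1}:=\mathrm{Id}$, and let $M_t$ minimize

$$F_t(M):=\mathbb E_t\|Z\|_M-\frac{\Lambda^2}2\log\det M\quad\text{over } M\succeq M_{t-1}.$$

A minimizer exists by (3.3). Define

$$A_t:=\mathbb E_t\frac{ZZ^\top}{\|Z\|_{M_t}},\qquad\Xi_t:=\Lambda^{-4}A_tM_tA_t,\qquad D:=n\Lambda^4 .$$

The run is abandoned if $\mathbb E_t\|Z\|_{M_t}>D$.

**Lemma 3.2.** *The run is abandoned in this way with probability at most $4/\Lambda$. As long as it is not, the following hold.*

(i) $\mathrm{Id}\preceq M_t\preceq e^\Lambda\,\mathrm{Id}$ *and* $\Xi_t\succeq M_t^{-1}$.

(ii) $w_t(g)^2\le D\Lambda^2\|g\|_{M_t^{-1}}\|g\|_{\Xi_t}$ *for all $g$.*

(iii) $N(0,\Xi_t)$ *gives mass at least $0.99$ to $W_t/16$.*

*Proof.* If $\langle g,X\rangle$ has distribution function $\Psi$, then $w_t(g)=2\int\Psi(1-\Psi)$. This is concave in $\mu_t$. Averaging over Gaussian $g$ shows that $\mathbb E_t\|Z\|_M$ is concave in $\mu_t$ too. Hence $F_t(M_t)$ is a supermartingale, and $F_0(M_0)\le4$.

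Write $s:=\mathbb E_t\|Z\|_{M_t}$. By (3.3), $\lambda_{\max}(M_t)^{1/2}\le3ns/r$. Therefore

$$F_t(M_t)\ge s-n\Lambda^2\log(3ns/r)\ge s/2-n\Lambda^3 .$$

The maximal inequality for nonnegative supermartingales gives the probability bound. The upper bound on $M_t$ follows when $s\le D$.

Now use coordinates in which $M_t=\mathrm{Id}$. Differentiating $F_t$ in the admissible directions $vv^\top$ gives $A_t\succeq\Lambda^2\mathrm{Id}$, and so $\Xi_t\succeq\mathrm{Id}$. The Cauchy–Schwarz inequality gives

$$w_t(g)^2\le s\,\langle g,A_tg\rangle\le D\|g\|\,\|A_tg\|,$$

which is (ii).

For (iii), a sample from $N(0,\Xi_t)$ can be written as $\xi=\Lambda^{-2}\,\mathbb E_Z[Z\phi]$, where $\phi:=\langle Z,\zeta\rangle/\|Z\|$ and $\zeta$ is standard Gaussian. For every $g$,

$$\Lambda^2\langle g,\xi\rangle\le\Lambda w_t(g)+\|g\|\,\mathbb E_Z\big[\|Z\|\,|\phi|\,\mathbf 1_{|\phi|>\Lambda}\big].$$

The last expectation has mean at most $De^{-\Lambda^2/2}$ over $\zeta$, so it is at most 1 with probability $0.99$. Moreover, $\|g\|^2\le\langle g,A_tg\rangle\le\|g\|w_t(g)$. On that event, $\langle g,\xi\rangle\le w_t(g)/16$ for all $g$. □

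A *trial* of constraint $i$ at a point $y\in c_t+W_t/16$ is the following step. Draw $\Lambda^2$ independent vectors $\xi$ from $N(0,\Xi_t)$ conditioned on $W_t/16$, and query all points $y\pm\xi$. If all are accepted, retain only the outcome "pass". Otherwise the trial fails, and we retain the first cut.

**Lemma 3.3.** *The following assertions hold.*

(i) *The cut of a failed trial is informative for $(\mu_t,\mu_{t+1})$.*

(ii) *With probability at least $1-1/\Lambda$, every passed trial among at most $me^\Lambda$ trials has the following property: $y$ is $(M_t,2)$-deep in $\hat C_i$, and $h_{\hat C_i-y}(g)\ge\|g\|_{\Xi_t}$ for all $g$.*

(iii) *One can choose $y$ so that, if the trial passes, either $c_{t+1}=y$ or some function is informative for $(\mu_t,\mu_{t+1})$.*

*Proof.* (i) Let $\ell$ be the cut, and put $w:=w_t(\nabla\ell)$. The query lies in $c_t+W_t/8$, so $|\ell(c_t)|\le w/8+\varepsilon\le0.15w$. By (3.2),

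$$\mu_t(\ell^+)\ge w/4-0.15w=0.1w,\qquad\mu_t(|\ell|)\le1.15w .$$

On the other hand, $\mu_{t+1}(\ell^+)=0$ by (3.1).

(ii) Condition on the table and the past. If the hypothesis of Lemma 2.1(i) fails, the trial passes with probability at most $0.76^{\Lambda^2}$. Take a union bound and use $\Xi_t^{-1}\preceq M_t$.

(iii) Put $v(y):=\mathbb E_t[(X-y)\mathbf 1_{\{\text{pass at }y\}}]$. This map is continuous, because there are finitely many tables and $\xi$ has a bounded density. Let $\mathrm P$ be the Euclidean projection onto $c_t+W_t/16$. By Brouwer's theorem there is a point with $y=\mathrm P(y+v(y))$.

After a pass, $c_{t+1}=y+v(y)/\mathbb P_t(\text{pass})$, and hence $\mathrm P(c_{t+1})=y$. So either $c_{t+1}=y$, or $c_{t+1}\notin c_t+W_t/16$. In the second case some $g$ has $\langle g,c_{t+1}-c_t\rangle>w_t(g)/16$, and $\langle g,\cdot-c_t\rangle$ is informative. □

A *visit* to constraint $i$ repeats trials at the points given by (iii) until one passes with $c_{t+1}=y$. This point is the *witness* of the visit. It is the posterior mean at a stopping time, which is why the fixed point is needed.

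Call a step informative if some function is informative for it. Every trial of a visit except the last is informative. By Lemma 3.1,

$$\mathbb E\,\#\{\text{informative steps in the whole run}\}\le(n+1)\Lambda^{11}. \tag{3.5}$$

Both methods maintain an *anchor* $a_i$ for each constraint. The initial anchors are the witnesses of one visit to each constraint. The methods then perform $3\Lambda$ *phases*. A phase replaces every $a_i$ by $(1-\theta)a_i+\theta x$. Here $\theta\ge1/2$, the point $x$ is a convex combination of posterior means, and neither depends on $i$. The output is a net point nearest to the final $a_1$.

**Lemma 3.4.** *If every final anchor $a_i$ is $(M_t,4)$-deep in $\hat C_i$, then the output is feasible.*

*Proof.* By Lemma 3.2(i), $\hat C_i\supseteq\mathbb B(a_i,e^{-\Lambda})$. Comparing support functions gives $C_i\supseteq\mathbb B(a_i,e^{-\Lambda}-\varepsilon/100)$. The output is within $2\cdot2^{-3\Lambda}+\varepsilon/100$ of every $a_i$. □

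It remains to design cheap phases that keep the anchors deep. Within a phase, $t_0$ denotes its starting time, and we write $M:=M_{t_0}$ and $\|\cdot\|_*:=\|\cdot\|_{M^{-1}}$. Since $\mathbb E_{t_0}\|X-c_{t_0}\|_M\le D$, Lemma 2.2 applies to $X-c_{t_0}$ in the norm $\|\cdot\|_M$, with $\delta=D$.

The probability estimates below hold whether or not the anchors are deep. Depth is used only in deterministic implications, on the event of Lemma 3.3(ii) and by induction over the phases.

### 3.3. The likely violated constraint control

We first give the simpler method. It tests constraints that the posterior considers likely to be violated, and makes a full pass only when there are none. Put

$$H:=\Lambda^6\lceil n^{2/3}\rceil,\qquad\Delta:=H/(16\Lambda).$$

**Algorithm 3.1** (one phase). *Repeat the following round until $H$ rounds have been kept.*

1. *While some constraint would fail a trial at the current mean with conditional probability at least $1/H$, make that trial.*
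2. *Let $x$ be the current mean. In a single step, make a trial at $x$ for every $i\in I$.*
3. *Put $z_i:=x$ if constraint $i$ passed. Otherwise visit it, and let $z_i$ be the witness.*
4. *Keep the round if $\|z_i-x\|_M\le\Delta$ for all $i$.*

*Then replace $a_i$ by $(a_i+\bar x)/2$, where $\bar x$ is the average of $x$ over the kept rounds.*

**Theorem 3.1.** *For all $m,n\ge1$ and $\rho\ge1$,*

$$Q(m,n,\rho)=O\big((m+n)\,n^{2/3}\log^{40}(2mn\rho)\big).$$

*Proof.* In each round, follow $c_t-x$ through items 2 and 3, and freeze it when its $M$-norm first exceeds $\Delta$. Placing different rounds in orthogonal copies of $\mathbb R^n$ gives a martingale as in Lemma 2.2. If $H$ rounds are discarded, its norm exceeds $\Delta\sqrt H$. This has probability at most $3\Lambda D/(\Delta\sqrt H)\le48\Lambda^{-3}$.

In item 2, each constraint fails with conditional probability below $1/H$. By Lemma 2.4, with probability at least $1-me^{-\Lambda}$, no constraint fails there more than $\Lambda+4$ times in the first $2H$ rounds. The average $\bar z_i$ over the kept rounds then satisfies

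$$\|\bar x-\bar z_i\|_M\le(\Lambda+4)\Delta/H\le1/4 .$$

Since $a_i$ is $(M,4)$-deep, $b_i:=a_i+\bar x-\bar z_i$ belongs to $\hat C_i$. The new anchor equals $(b_i+\bar z_i)/2$, and by Lemma 2.1 it is $(M_t,4)$-deep at the end of the phase.

Each trial in item 1 is informative with conditional probability at least $1/H$. By (3.5) and Markov's inequality, with probability $1-O(1/\Lambda)$, the run contains at most $H(n+1)\Lambda^{12}$ such trials and at most $(n+1)\Lambda^{12}$ informative steps. Each round contains at most $2m$ other trials, and a trial costs $2\Lambda^2$ calls.

The total failure probability over $3\Lambda$ phases is $O(1/\Lambda)<1/3$. Outside these events the run finishes within the stated number of calls, before the step limit. Truncating it at that number and applying Lemma 3.4 and the minimax reduction proves the theorem. □

### 3.4. The cyclic control with sampled normals

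We now prove the main result. Put

$$B:=\lceil n^{2/13}\rceil,\quad\omega_0:=\frac1{D\Lambda^6},\quad\omega:=\sqrt B\,\omega_0,\quad\sigma:=\frac D{B^{3/2}},\quad T:=\Lambda^9B^3,\quad N:=\Lambda^2B^2 .$$

A *sweep* $s$ records the current mean $x_s$ and then visits the constraints $1,\dots,m$ in turn, obtaining witnesses $z_{s,1},\dots,z_{s,m}$. Thus $z_{s,i}-x_s$ is the sum of the increments of $(c_t)$ during the first $i$ visits.

A phase collects a set $\mathcal S$ of *slow* sweeps, of weight $\omega_0$, and a set $\mathcal K$ of kept *fast* sweeps, of weight $\omega$. Both sets are initially empty. We maintain

$$\tau:=1+\omega_0|\mathcal S|,\qquad\bar a_i:=\frac1\tau\Big(a_i+\omega_0\sum_{s\in\mathcal S}z_{s,i}\Big),$$

$$V_i:=\omega_0\sum_{s\in\mathcal S}(x_s-z_{s,i}),\qquad U_i:=\omega\sum_{s\in\mathcal K}(x_s-z_{s,i}).$$

The errors $V_i$ and $U_i$ will be absorbed by the set

$$K_i:=\tau(\hat C_i-\bar a_i)=(\hat C_i-a_i)+\omega_0\sum_{s\in\mathcal S}(\hat C_i-z_{s,i}), \tag{3.6}$$

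which grows during the phase. The error $V_i$ will be small in norm. The error $U_i$ need not be, so we control its gauge directly.

For $y\ne0$, define an approximate normal $g_i(y)$ as follows. The point $\bar a_i+5y/\|y\|$ is rejected by constraint $i$. Treating $\bar a_i$ as accepted, bisect the segment between these points until an accepted and a rejected point are within distance $\varepsilon$. Let $\ell$ be the cut at the rejected point, and put

$$g_i(y):=\frac{\nabla\ell}{\tau\,|\ell(\bar a_i)|}.$$

If this is undefined or its $\|\cdot\|_*$-norm exceeds 4, put $g_i(y):=0$ instead. The computation is one step with $O(\Lambda)$ calls, and only $g_i(y)$ is retained.

**Lemma 3.5.** *If the anchors and witnesses are deep, then*

$$h_{K_i}(g_i(y))\le1,\qquad\gamma_{K_i}(y)\le(1+e^{-\Lambda})\langle g_i(y),y\rangle .$$

*Proof.* By Lemmas 2.1(ii) and 3.2(i), $\hat C_i\supseteq\mathbb B(\bar a_i,e^{-\Lambda})$. Hence $b:=-\ell(\bar a_i)\ge e^{-\Lambda}$. The vector $g:=\nabla\ell/(\tau b)$ has $h_{K_i}(g)\le1$ by (3.1). Since $K_i$ contains the $M$-ball of radius $1/4$, we get $\|g\|_*\le4$, so $g=g_i(y)$.

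Write the final accepted point as $\bar a_i+\lambda y$. The value of $\ell$ there is at least $-2\varepsilon$, so $\lambda\langle\nabla\ell,y\rangle\ge b-2\varepsilon>0$. Therefore

$$\gamma_{K_i}(y)\le\frac1{\tau\lambda}\le\frac b{b-2\varepsilon}\langle g,y\rangle .\qquad\square$$

**Algorithm 3.2** (one phase).

1. *Preparation. Make $T$ sweeps and add them to $\mathcal S$. For every $i$, compute $N$ samples $g_i(U_i+\zeta)$ with independent $\zeta\sim N(0,M^{-1})$. If, after this, one of these samples has width greater than $\sigma$, the preparation fails and is repeated.*
2. *Block. Make further sweeps. After each one, compute $u_i:=\omega\sum_s(x_s-z_{s,i})$, summing over the sweeps of the current block.*
   - *If $\max_i\|u_i\|_M>1/\Lambda$, discard the last sweep and return to item 1.*
   - *Otherwise add that sweep to $\mathcal K$. Go to item 3 if $\tau':=\omega|\mathcal K|/\Lambda^2\ge\tau$, and continue the block if not.*
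3. *Replace $a_i$ by*

$$a_i':=\frac1{\tau+\tau'}\Big(a_i+\omega_0\sum_{s\in\mathcal S}x_s+\frac\omega{\Lambda^2}\sum_{s\in\mathcal K}x_s\Big).$$

The next three lemmas bound the number of blocks, the number of preparations, and the gauge of $U_i$.

**Lemma 3.6.** *With probability $1-O(\Lambda^{-3})$, the phase has at most $B$ blocks, and $\max_i\|V_i\|_M\le1/8$ at its end.*

*Proof.* Consider the dyadic subintervals $E$ of $I$. Every index belongs to at most $\Lambda$ of them, and every set $\{1,\dots,i\}$ is a disjoint union of at most $\Lambda$ of them.

Let $S_{k,E}$ be the sum of the increments of $(c_t)$ during visits to constraints in $E$ in block $k$, including its discarded sweep. Whether a step contributes is known before the step. Hence $\Lambda^{-1/2}(S_{k,E})_{k,E}$ is a martingale as in Lemma 2.2.

Let $u_{k,i}$ be the last value of $u_i$ computed in block $k$. The Cauchy–Schwarz inequality gives $\|u_{k,i}\|_M^2\le\omega^2\Lambda\sum_E\|S_{k,E}\|_M^2$. Thus

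$$\mathbb E\Big(\sum_k\max_i\|u_{k,i}\|_M^2\Big)^{1/2}\le3\Lambda^2\omega D=3\sqrt B\,\Lambda^{-4}.$$

If $B$ blocks end with a discarded sweep, the random variable on the left exceeds $\sqrt B/\Lambda$. This has probability at most $3\Lambda^{-3}$.

The same argument, with all slow sweeps treated as one group, gives $\mathbb E\max_i\|V_i\|_M\le3\Lambda^2\omega_0D=3\Lambda^{-4}$. □

**Lemma 3.7.** *Outside an event of probability $O(\Lambda^{-3})$, if the anchors are deep and the conclusion of Lemma 3.3(ii) holds, then at most $\Lambda^{20}B^3$ preparations fail.*

*Proof.* Starting from $t_0$, let $t_j$ be the first time $t>t_{j-1}$ in the phase at which some $g$ with $\|g\|_*\le4$ satisfies

$$\max\{w_t(g),w_{t_{j-1}}(g)\}\ge\max\Big\{\frac\sigma2,\ 2\min\{w_t(g),w_{t_{j-1}}(g)\}\Big\}. \tag{3.7}$$

*Every failed preparation contains a step ending at one of these times.* Suppose not, and let $g$ be a sample of constraint $i$ whose final width exceeds $\sigma$. By (3.7), its width at the preceding $t_j$ exceeds $\sigma/2$. Hence its width exceeds $\sigma/4$ throughout the preparation.

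Also $\|g\|_{M_t^{-1}}\le\|g\|_*\le4$. By Lemmas 3.2(ii) and 3.3(ii), each of the $T$ new witnesses $z$ of constraint $i$ satisfies

$$h_{\hat C_i-z}(g)\ge\frac{\sigma^2}{64D\Lambda^2}.$$

Then (3.6) gives $h_{K_i}(g)\ge\omega_0T\sigma^2/(64D\Lambda^2)=\Lambda/64>1$. This contradicts Lemma 3.5.

*The times $t_j$ are few.* Use coordinates in which $M=\mathrm{Id}$, and maintain a subspace $\mathcal E$, initially zero. At each $t_j$, including $t_0$, add unit vectors $v\perp\mathcal E$ with $w_{t_j}(v)>\sigma/200$ until none remains. Call these orthonormal vectors $v_1,v_2,\dots$, and put $J:=\Lambda^6B^3$. By (3.2), applied at the time each vector is chosen,

$$\frac\sigma{400}\,\mathbb E\min\{\dim\mathcal E,J\}\le\mathbb E\sum_{l\le\min\{\dim\mathcal E,J\}}|\langle v_l,X-c_{t_0}\rangle|\le\sqrt J\,D .$$

So $\dim\mathcal E$ reaches $J$ with probability at most $400D/(\sigma\sqrt J)=400\Lambda^{-3}$.

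Let $g$ satisfy (3.7) at $t_j$, and let $\bar w$ be the larger of its two widths. Let $g'$ be its orthogonal projection onto $\mathcal E$ after the enlargement at $t_j$. The width of $g-g'$ is at most $\sigma/50\le0.04\bar w$ at both $t_{j-1}$ and $t_j$. The two widths of $g'$ are therefore at most $1.04\bar w$ and differ by at least $0.42\bar w$.

Put $\ell_j:=\langle g',\cdot-c_{t_{j-1}}\rangle$. The difference of the two widths is at most $2\,\mathrm d_{\ell_j}(\mu_{t_{j-1}},\mu_{t_j})$, as one sees by replacing the two samples in $Z$ one at a time. By (3.2), $\ell_j$ is informative.

Replace $\ell_j$ by zero once $\dim\mathcal E\ge J$. The remaining functions span a space of dimension at most $J$, so their expected number is at most $J\Lambda^{11}$ by Lemma 3.1. Markov's inequality finishes the proof. □

**Lemma 3.8.** *Outside an event of probability $O(\Lambda^{-3})$, if the anchors and witnesses are deep, then $\gamma_{K_i}(U_i)\le\Lambda^2/2$ for all $i$ at the end of the phase.*

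*Proof.* Fix $i$, and put

$$\psi:=\mathbb E_\zeta\,\gamma_{K_i}(U_i+\zeta),\qquad\zeta\sim N(0,M^{-1}).$$

Initially $\psi\le4$. Preparations do not increase $\psi$, because they only enlarge $K_i$. By Jensen's inequality, $\gamma_{K_i}(U_i)\le\psi$.

During block $k$, the set $K_i$ is fixed and $U_i$ changes from $U$ to $U+u$, where $\|u\|_M\le1/\Lambda$. Lemma 3.5 gives

$$\gamma_{K_i}(U+u+\zeta)\le(1+e^{-\Lambda})\Big(\gamma_{K_i}(U+\zeta)+\langle g_i(U+u+\zeta),u\rangle\Big).$$

Let $g^1,\dots,g^N$ be the samples of constraint $i$ from the preceding preparation, and put

$$\eta_k:=\frac1N\sum_{l=1}^N|\langle g^l,u\rangle|\in[0,1].$$

Apply Lemma 2.3 to the map $g_i(U+\cdot)$ in coordinates with $M=\mathrm{Id}$, conditionally on the table and the history before sampling. Its conclusion is uniform in $u$. By a union bound it holds for all samplings in the run, except with probability $e^{\Lambda-2\Lambda^2}$. On this event,

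$$\psi_{\rm new}\le(1+e^{-\Lambda})\big(\psi_{\rm old}+3\eta_k+1/B\big). \tag{3.8}$$

At the start of the block, each $g^l$ is known and has width at most $\sigma$. Sum the increments of $\langle g^l,c_t\rangle$ over the visits to constraints $1,\dots,i$ in the block. This is a martingale as in Lemma 2.2, with $\delta=\sigma\ge1$. Its value at the end of the kept part of the block is $-\langle g^l,u\rangle/\omega$.

Lemma 2.2 bounds the maximum of this martingale, so discarding the last sweep does not affect the estimate. We obtain

$$\mathbb E[\eta_k\mid\text{start of block }k]\le3\Lambda\omega\sigma\le1/B .$$

By Lemma 2.4 and a union bound, $\sum_{k\le B}\eta_k\le\Lambda+4$ for every $i$, except with probability $me^{-\Lambda}$. Lemma 3.6 limits the number of blocks to $B$. Iterating (3.8) gives $\psi\le2\,(5+3(\Lambda+4))\le\Lambda^2/2$. □

**Theorem 3.2.** *For all $m,n\ge1$ and $\rho\ge1$,*

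$$Q(m,n,\rho)=O\big((n+mn^{12/13})\log^{40}(2mn\rho)\big).$$

*Proof.* Exclude the exceptional events of Lemmas 3.2 and 3.3(ii), and those of Lemmas 3.6–3.8 in all $3\Lambda$ phases. Also exclude the event that more than $(n+1)\Lambda^{12}$ steps are informative. By (3.5), the total excluded probability is $O(1/\Lambda)<1/3$.

Consider a phase whose initial anchors are deep. At its end,

$$\gamma_{K_i}\Big(V_i+\frac{U_i}{\Lambda^2}\Big)\le4\|V_i\|_M+\frac12\le1 .$$

By (3.6), the point $b_i:=\bar a_i+(V_i+U_i/\Lambda^2)/\tau$ lies in $\hat C_i$. Let $\bar z_i$ be the average of $z_{s,i}$ over $\mathcal K$. Substituting the definitions gives

$$a_i'=\frac{\tau b_i+\tau'\bar z_i}{\tau+\tau'} .$$

Since $\tau'\ge\tau\ge1$, Lemma 2.1 shows that $a_i'$ is $(M_t,4)$-deep. The coefficient of $a_i$ in $a_i'$ is at most $1/2$, as required of a phase. Induction and Lemma 3.4 show that the output is feasible.

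A phase has at most $2\Lambda^{20}B^3$ preparations. It therefore uses at most $2\Lambda^{22}B^5$ samples per constraint, discards at most $B$ sweeps, and satisfies

$$|\mathcal S|\le2\Lambda^{29}B^6,\qquad|\mathcal K|\le\Lambda^2\Big(\frac{n\Lambda^{10}}{\sqrt B}+|\mathcal S|\Big)+1 .$$

Both $B^6$ and $n/\sqrt B$ are $O(n^{12/13})$. Apart from informative steps, a sweep contains at most $m$ trials, and every step makes at most $2\Lambda^2$ calls. The run thus finishes within $(n+mn^{12/13})\Lambda^{40}$ calls, before the step limit. Truncation and the minimax reduction give the theorem. □

**Remark 3.1.** (i) The output can be checked with $m$ further calls. Independent repetitions therefore reduce the failure probability geometrically.

(ii) All informative cuts are charged to the single budget (3.5), whichever constraint produced them. This is why the term $n$ in Theorem 3.2 carries no polynomial factor in $m$.

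## 4. Applications and a lower bound

We first return to the QFP. A quasi-subgradient of $f$ at $x$ is a vector $g$ such that $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$. An evaluation returns $f_i(x)$ and a unit quasi-subgradient chosen by a fixed rule.

**Corollary 4.1.** *Let $\Omega\subseteq\mathbb B(0,R)$ be a known compact convex set containing a ball of radius $r_0$. Let $f_1,\dots,f_m$ be continuous and quasi-convex, with*

$$|f_i(x)-f_i(y)|\le L\|x-y\|^\beta\quad\text{on }\Omega$$

*for known $L>0$ and $\beta\in(0,1]$. Suppose that (1.1) has a solution in $\Omega$, and let $0<\delta\le L(2R)^\beta$. Then a point $x\in\Omega$ with $\max_if_i(x)\le\delta$ can be found with probability at least $2/3$, using a number of evaluations bounded by (1.2) with*

$$\rho=\frac{2R^2}{r_0}\Big(\frac L\delta\Big)^{1/\beta}.$$

*Proof.* Put $C_i:=\{x\in\Omega:f_i(x)\le\delta\}$. At most one evaluation implements its separation oracle. Let $x^*\in\Omega$ solve (1.1), and put $\theta:=(\delta/L)^{1/\beta}/(2R)$. The set $(1-\theta)x^*+\theta\Omega$ lies in every $C_i$ and contains a ball of radius $\theta r_0$. □

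No error bound is assumed here. If the Hölder-type error bound $\mathrm d^q(x,S)\le\kappa\max_if_i^+(x)$ of [15] holds on $\Omega$, where $S$ is the solution set, then any $\delta\le\epsilon^q/\kappa$ gives distance at most $\epsilon$ from $S$. The cost is polylogarithmic in $1/\epsilon$ for every fixed $q$.

**Corollary 4.2.** *Let $m\le n$ and $\epsilon\in(0,1)$. Let $\varphi_1,\dots,\varphi_m$ be convex and $G$-Lipschitz on $\mathbb B(0,R)$, each with a fixed oracle for values and subgradients. With probability at least $2/3$, their average can be minimized over the ball to accuracy $\epsilon GR$ using*

$$(n+mn^{12/13})\log^{O(1)}(2n/\epsilon)$$

*evaluations of individual functions.*

*Proof.* Normalize so that $G=R=1$ and $\varphi_i(0)=0$. Let $x^*$ be a minimizer, with value $v^*\in[-1,0]$. For a level $v$, consider the sets

$$C_i:=\Big\{(x,y)\in\mathbb R^{n+m}:\ \|x\|\le1,\ \varphi_i(x)\le y_i,\ \frac1m\sum_jy_j\le v\Big\}.$$

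If $v\ge v^*+\epsilon/2$, their intersection contains the ball of radius $\epsilon/16$ centered at

$$x=(1-\epsilon/16)x^*,\qquad y_i=\varphi_i(x^*)+\epsilon/4 .$$

This center has norm at most $3\sqrt m$.

Bisect on $v\in[-1,0]$, using Theorem 3.2 with repetition and verification at each level. The upper endpoint always has a certified point. With probability at least $2/3$, the lower endpoint stays below $v^*+\epsilon/2$. Stop when the interval has length at most $\epsilon/2$. □

For completeness, we include a form of the classical lower bound for one constraint [18, 19].

**Proposition 4.1.** *If $\rho\ge2\sqrt n$, then $Q(m,n,\rho)\ge n/3-1$.*

*Proof.* Put $b:=R/\sqrt n$, choose $s\in\{\pm1\}^n$ uniformly, and let

$$C_1:=\{x:s_jx_j\ge b/2\text{ for all }j\}.$$

This set contains $\mathbb B(bs,b/2)$. Let the other sets be $\mathbb R^n$, and let the oracle report the first violated coordinate.

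To answer a query, disclose previously unknown signs in order until the answer is determined. Each newly disclosed coordinate is violated with probability at least $1/2$. So a query discloses at most two signs in expectation.

Treat the output as one more query. If it is feasible, all $n$ signs have been disclosed. Hence $2(Q+1)\ge2n/3$. □

## 5. Conclusion

With randomization and a fixed separation oracle, a feasibility method need not pay for a pass over the constraints at every cut. For $m\le n^{1/13}$ and $\rho\ge2\sqrt n$, Theorem 3.2 and Proposition 4.1 show that the oracle complexity is $n$, up to a factor polylogarithmic in $n\rho$. For $m\ge n$, Theorem 3.1 saves a factor $n^{1/3}$ over $mn$, again up to logarithms.

Three questions are not settled here. The first is how large $m$ can be while the complexity stays nearly linear in $n$; the exponent $1/13$ comes from balancing $B^6$ against $n/\sqrt B$, and we have no reason to think it optimal. The second is whether the dependence on $\log\rho$ can be made linear. The third is whether similar bounds can be attained with polynomial computation between oracle calls.
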